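# A Short Proof of Double-Robust Asymptotic Normality for Weighted Kernel Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the augmented inverse probability weighted (AIPW) local linear estimator of Wang, Rotnitzky and Lin (2010) for a regression curve with outcomes missing at random. Their main theorem gives its bias and normal limit when either the selection model or the outcome model is correct. We derive this theorem from one exact identity: every solution of the estimating equations solves a weighted least squares system whose weights are nearly constant across the kernel window. The argument needs no Jacobian of the estimating function, no concavity, no preliminary consistency theorem and no separate treatment of the two models. It covers general links and working variances, and all bandwidths with $h\to0$ and $nh\to\infty$. As in the original, we assume that a convergent sequence of solutions exists and that the two working models are known or fitted at the $\sqrt n$-rate. The smoothness, moment and kernel-tail conditions, some implicit in the original, are stated explicitly.

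**Key Words:** Asymptotic normality; Double robustness; Local linear regression; Missing at random; Pseudo-outcomes; Weighted least squares

## 1 INTRODUCTION

Limit theory for local linear least squares is short because the estimator has a closed form. With a link function and a working variance, the estimator is defined implicitly, and its weights depend on the fitted curve and hence on all the outcomes. The usual remedy is to expand the estimating function, or a quasi-likelihood, around the truth (Fan et al. 1995; Carroll et al. 1998).

This paper concerns Theorem 3 of Wang, Rotnitzky and Lin (2010), hereafter WRL, which gives the limit law of an AIPW kernel estimator when one of two working models is correct. Their proof first identifies the probability limit of the estimator and analyzes the inverse probability weighted (IPW) estimator. It then evaluates the AIPW Jacobian at a random intermediate point, once under each model. Estimated nuisance parameters are handled by assuming a bound on derivatives of the implicitly defined estimator.

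Part of this work can be avoided by known means. The augmentation of Robins et al. (1994) amounts to replacing the outcome by a double-robust pseudo-outcome (Rubin and van der Laan 2007), and Kennedy et al. (2017) observed that WRL use this approach implicitly. Kennedy et al. (2017) and Lee et al. (2017) smoothed such pseudo-outcomes by local linear least squares. These are the closest simple arguments that we know, but they correspond to the identity link with a constant working variance. Fan et al. (1995) and Fan et al. (2009) treated general links with complete data, by quadratic approximation of a concave quasi-likelihood with $nh^3\to\infty$. For noncanonical links, concavity can fail once the pseudo-outcomes leave the range of the response.

In this paper we reduce the general case to the least squares calculation, under the assumptions listed in Section 4.1. We leave the weights at their fitted values and write differences of the inverse link as secant slopes. The resulting linear system is exact, and one elementary lemma replaces its random weights by constants.

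The individual devices are not new. Reweighted least squares for generalized linear models goes back to Nelder and Wedderburn (1972), and mean value representations of the link appear in Chen et al. (1999) and Filippi et al. (2010). The integral bound in our lemma is the standard one for empirical processes indexed by Lipschitz functions on the line (Giné and Zinn 1986; Bobkov and Ledoux 2019). WRL themselves explain the irrelevance of the working variance by local constancy. Our contribution is to combine these ideas so that they replace both the Jacobian analysis and the consistency argument.

## 2 THE NONPARAMETRIC MODEL WITH OUTCOMES MISSING AT RANDOM

Let $(Y_i,Z_i,\boldsymbol U_i,R_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z,\boldsymbol U,R)$. The scalar covariate $Z$, with density $f_Z$, and the auxiliary vector $\boldsymbol U$ are always recorded. The outcome $Y$ is recorded if $R=1$ and is missing if $R=0$. The target is the function $\theta$ in

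$$E(Y\mid Z)=\mu\{\theta(Z)\},\tag{1}$$

where $\mu$ is a known inverse link with derivative $\mu^{(1)}$. Missingness at random means that

$$\Pr(R=1\mid Z,\boldsymbol U,Y)=\Pr(R=1\mid Z,\boldsymbol U)\equiv\pi_0(Z,\boldsymbol U).\tag{2}$$

## 3 THE KERNEL ESTIMATING EQUATIONS IN PSEUDO-OUTCOME FORM

Let $\pi(Z,\boldsymbol U;\boldsymbol\tau)>0$, $\delta(Z,\boldsymbol U;\boldsymbol\eta)$ and $V(\mu;\boldsymbol\zeta)$ be working models for $\pi_0$, $E(Y\mid Z,\boldsymbol U)$ and $\mathrm{var}(Y\mid Z)$. Hats denote estimates and fitted values, and tildes denote their probability limits. A function fixed in advance is a model with no free parameter. The selection model is *correct* if $\widetilde\pi=\pi_0$, and the outcome model is *correct* if $\widetilde\delta=E(Y\mid Z,\boldsymbol U)$.

Let $K$ be a probability density with mean zero, and put

$$K_h(s)=K(s/h)/h,\qquad \boldsymbol G(t)=(1,t)^\top,\qquad w(u,\boldsymbol\zeta)=\mu^{(1)}(u)/V\{\mu(u);\boldsymbol\zeta\}.$$

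Fix a point $z$ and write $u_i=\alpha_0+\alpha_1(Z_i-z)$. The estimator of WRL is $\widehat\theta_{AIPW}(z)=\widehat\alpha_0$, where $(\widehat\alpha_0,\widehat\alpha_1)$ solves

$$\sum_{i=1}^nK_h(Z_i-z)\,w(u_i,\widehat{\boldsymbol\zeta})\,\boldsymbol G(Z_i-z)\left[\frac{R_i}{\widehat\pi_i}\{Y_i-\mu(u_i)\}-\Big(\frac{R_i}{\widehat\pi_i}-1\Big)\{\widehat\delta_i-\mu(u_i)\}\right]=0.\tag{3}$$

Deleting the second term in the square brackets defines $\widehat\theta_{IPW}(z)$.

Define the pseudo-outcome

$$Y(\boldsymbol\tau,\boldsymbol\eta)=\delta+R(Y-\delta)/\pi,$$

and let $\widehat Y$ and $\widetilde Y$ be its values at the estimated and the limiting parameters. The square bracket in (3) equals $\widehat Y_i-\mu(u_i)$. By (2),

$$E(\widetilde Y-Y\mid Z,\boldsymbol U)=\Big(\frac{\pi_0}{\widetilde\pi}-1\Big)\{E(Y\mid Z,\boldsymbol U)-\widetilde\delta\}.$$

If either model is correct, one factor vanishes, and so

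$$\varepsilon\equiv\widetilde Y-\mu\{\theta(Z)\}\quad\text{satisfies}\quad E(\varepsilon\mid Z)=0.\tag{4}$$

The proof of Theorem 1 uses model correctness only through (4).

## 4 ASYMPTOTIC PROPERTIES

### 4.1 Limit distributions of the estimators

We work under three assumptions.

I) The point $z$ is interior to the support of $Z$, and $h\to0$ and $nh\to\infty$ as $n\to\infty$.

II) With probability tending to one the estimating equations have a solution, and the chosen solutions satisfy $(\widehat\alpha_0,h\widehat\alpha_1)\to(a,0)$ in probability for some constant $a$.

III) The regularity conditions i)–v) at the start of the Appendix hold.

Assumption II follows from the standing assumption of WRL that a convergent sequence of solutions exists. We do not assume that $a=\theta(z)$. Write

$$c_j=\int t^jK(t)\,dt,\qquad b_K(z)=\frac{\int K^2(t)\,dt}{[\mu^{(1)}\{\theta(z)\}]^2f_Z(z)}.$$

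**THEOREM 1** (WRL, Theorem 3) *Assume (1), (2) and I)–III), and let at least one of the selection and outcome models be correct. Then $\widehat\theta_{AIPW}(z)$ is consistent, and for some $\rho_n=o_p(h^2)$,*

$$\sqrt{nh}\Big\{\widehat\theta_{AIPW}(z)-\theta(z)-\tfrac12h^2\theta''(z)c_2+\rho_n\Big\}\to N\{0,W_{AIPW}(z)\}\tag{5}$$

*in distribution, where*

$$W_{AIPW}(z)=b_K(z)\,E\left(\Big[\frac R{\widetilde\pi}\big(Y-\mu\{\theta(Z)\}\big)-\Big(\frac R{\widetilde\pi}-1\Big)\big(\widetilde\delta-\mu\{\theta(Z)\}\big)\Big]^2\,\Big|\,Z=z\right).\tag{6}$$

*Moreover:*

*(a) if $nh^5$ is bounded, one may take $\rho_n=0$;*

*(b) for any bandwidth in I), one may take $\rho_n$ nonrandom and $o(h^2)$, provided that $\widehat{\boldsymbol\zeta}-\boldsymbol\zeta_n=O_p\{(nh)^{-1/2}\}$ for some nonrandom $\boldsymbol\zeta_n$.*

The proof is in Appendices A.1 and A.2, and part (b) is proved in Appendix A.3. The proof in WRL takes $\boldsymbol\zeta$ to be known or estimated at the $\sqrt n$-rate, so the proviso in (b) holds in their setting. Their conclusion is therefore obtained whether their $o(h^2)$ is read as random or as nonrandom. Outside part (b), $\widehat{\boldsymbol\zeta}$ may converge arbitrarily slowly, which is useful because it is computed from nonparametric residuals.

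The square bracket in (6) is $\varepsilon$, so $W_{AIPW}(z)=b_K(z)\,\mathrm{var}(\widetilde Y\mid Z=z)$. Conditioning on $\boldsymbol U$ in this variance gives the efficiency result of WRL.

**COROLLARY 1** *In Theorem 1, let the selection model be correct, and put $\delta_0=E(Y\mid Z,\boldsymbol U)$. Then*

$$W_{AIPW}(z)=b_K(z)\,E\left[\frac{\mathrm{var}(Y\mid Z,\boldsymbol U)}{\pi_0}+\big(\delta_0-\mu\{\theta(Z)\}\big)^2+\Big(\frac1{\pi_0}-1\Big)(\delta_0-\widetilde\delta)^2\,\Big|\,Z=z\right],$$

*which is smallest when the outcome model is also correct.*

The IPW estimator is not needed as an intermediate step. The same argument covers it, as shown in Appendix A.4.

**THEOREM 2** (WRL, Theorem 2) *Assume (1), (2) and $\widetilde\pi=\pi_0\ge c>0$. Assume I)–III) for the IPW equations, with $\varepsilon=R[Y-\mu\{\theta(Z)\}]/\pi_0$ in condition iv), and with both $R/\pi$ and $RY/\pi$ in place of the pseudo-outcome in condition v). Then the conclusions of Theorem 1 hold for $\widehat\theta_{IPW}(z)$, with variance $b_K(z)E(\varepsilon^2\mid Z=z)$.*

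### 4.2 Comparison with the expansion argument

The summands in (3) have the form $w(u)\{y-\mu(u)\}$. A Taylor expansion differentiates both factors, which gives a Jacobian containing the outcomes. Its limit is nonsingular at the true value but need not be so elsewhere. This is why consistency has to be proved first.

We linearize only $\mu$, and we do so exactly. The coefficient matrix then consists of fitted weights times secant slopes of a strictly monotone function. Its limit is diagonal and nonsingular *whatever the value of $a$*. Consistency, the rate, the bias and the normal limit can therefore all be read from a single display, (A.3).

The nuisance parameters need no differentiation of the estimator either. The estimates $\widehat{\boldsymbol\tau}$ and $\widehat{\boldsymbol\eta}$ contribute one additive term, which is bounded by the triangle inequality. The estimate $\widehat{\boldsymbol\zeta}$ appears only in the weights, whose limit cancels.

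## 5 DISCUSSION

We have obtained the limit law of the AIPW kernel estimator from an exact linear system, first and second moment bounds, and a scalar central limit theorem. One further step, a fixed point in the plane, is needed only to make the bias remainder nonrandom when $nh^5$ is unbounded.

As in WRL, the result is pointwise and concerns a convergent sequence of solutions whose existence is assumed. It says nothing about other roots that the equations may have, or about nuisance models fitted at nonparametric rates.

## Appendix

The regularity conditions are as follows.

i) The function $(1+|t|^3)K(t)$ is bounded and integrable.

ii) The density $f_Z$ is bounded, and is continuous and positive at $z$. The function $\theta$ is Lipschitz, and is twice differentiable at $z$.

iii) The derivative $\mu^{(1)}$ is continuous, bounded and nowhere zero. We have $\widehat{\boldsymbol\zeta}\to\widetilde{\boldsymbol\zeta}$ in probability. For $\boldsymbol\zeta$ near $\widetilde{\boldsymbol\zeta}$, the function $w(u,\boldsymbol\zeta)$ is bounded, Lipschitz and nowhere zero.

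iv) The function $\sigma^2(x)=E(\varepsilon^2\mid Z=x)$ is continuous at $z$, and $\sup_xE\{\varepsilon^2I(|\varepsilon|>M)\mid Z=x\}\to0$ as $M\to\infty$. In particular, $\sigma^2$ is bounded.

v) We have $(\widehat{\boldsymbol\tau},\widehat{\boldsymbol\eta})-(\widetilde{\boldsymbol\tau},\widetilde{\boldsymbol\eta})=O_p(n^{-1/2})$. Near this limit, $Y(\boldsymbol\tau,\boldsymbol\eta)$ is Lipschitz in the parameters, with a constant $L$ that depends on the observation and has $E(L\mid Z)$ bounded.

The bounds are written globally for convenience. If $K$ has compact support, they are needed, like the lower bound on $\pi_0$ in Theorem 2, only for $Z$ near $z$. The true and fitted linear predictors then stay in a compact interval with probability tending to one. They also do so, for any kernel, when $Z$ has compact support and $(\widehat\alpha_0,\widehat\alpha_1)$ converges, as in WRL. In both cases iii) is needed only on that interval. Outside it one may continue $\mu^{(1)}$ and $w$ as constants in $u$, because the proof never uses the relation between them.

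In this local form, ii) and iii) ask for fewer derivatives of $\theta$, $f_Z$ and the estimating function than WRL do. Conditions i) and iv) make explicit the kernel and moment requirements that WRL leave unstated in their bias, variance and central limit calculations. Condition i) admits all bounded kernels with compact support, as well as the Gaussian kernel.

The Lipschitz requirement in v) takes the place of their assumption that the estimator has $O_p(1)$ derivatives in the nuisance parameters. That assumption would serve equally well: apply the theorem with $(\boldsymbol\tau,\boldsymbol\eta)$ fixed at its limit, and note that estimating it then changes the estimator by $O_p(n^{-1/2})$.

Throughout, $C$ is a generic constant, and we work on events whose probability tends to one. Put

$$r_n=(nh)^{-1/2},\qquad T=\frac{Z-z}h,\qquad\langle X\rangle=\frac1{nh}\sum_{i=1}^nK(T_i)X_i .$$

Inside $\langle\cdot\rangle$, functions of $t$, including $\boldsymbol G$, are evaluated at $T$. If $X$ is a function of a single observation, a change of variables gives

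$$\begin{aligned}E\langle X\rangle&=\int K(t)\,E(X\mid T=t)\,f_Z(z+ht)\,dt,\\ \mathrm{var}\langle X\rangle&\le r_n^2\int K^2(t)\,E(X^2\mid T=t)\,f_Z(z+ht)\,dt,\end{aligned}\tag{A.1}$$

with equality in the second line when $E(X\mid T)=0$.

### A.1 A Lemma on Nearly Constant Weights

Call random functions $\phi_n(t)$ *flat with level $\phi$* if they are bounded by a common constant and $\sup_{|t|\le M}|\phi_n(t)-\phi|\to0$ in probability for every $M$. They may depend on the sample in any way. A product of flat sequences is flat, and the levels multiply.

**LEMMA 1** *Assume I), i), ii), iv) and $E(\varepsilon\mid Z)=0$. Let $\phi_n$ be flat with level $\phi$.*

*(a) For $j=0,1,2,3$, $\ \langle\phi_nT^j\rangle=\phi f_Z(z)c_j+o_p(1)$.*

*(b) If also $\phi_n$ has Lipschitz constant $\lambda_n=o_p(1)$, then $\langle\phi_n\boldsymbol G\varepsilon\rangle=\phi\langle\boldsymbol G\varepsilon\rangle+o_p(r_n)$, where $\langle\boldsymbol G\varepsilon\rangle=O_p(r_n)$.*

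*Proof.* (a) By (A.1) and dominated convergence, $\langle T^j\rangle$ has mean tending to $f_Z(z)c_j$ and variance $O(r_n^2)$. Also

$$|\langle(\phi_n-\phi)T^j\rangle|\le\sup_{|t|\le M}|\phi_n(t)-\phi|\,\langle|T|^j\rangle+C\langle|T|^jI(|T|>M)\rangle .$$

The first term is $o_p(1)$. The second has mean at most $C\int_{|t|>M}|t|^jK(t)\,dt$, which tends to zero as $M\to\infty$.

(b) By (A.1), $\langle\boldsymbol G\varepsilon\rangle=O_p(r_n)$. Let $J_s(t)=I(0<s<t)-I(t<s<0)$, so that $\phi_n(t)-\phi_n(0)=\int\phi_n'(s)J_s(t)\,ds$. Then

$$\|\langle\phi_n\boldsymbol G\varepsilon\rangle-\phi_n(0)\langle\boldsymbol G\varepsilon\rangle\|\le\lambda_n\int\|\langle J_s\boldsymbol G\varepsilon\rangle\|\,ds .$$

The integral does not involve $\phi_n$. Each $\langle J_s\boldsymbol G\varepsilon\rangle$ has mean zero, so (A.1) and i) give

$$E\|\langle J_s\boldsymbol G\varepsilon\rangle\|\le Cr_n\Big\{\int_{|t|>|s|}(1+t^2)K^2(t)\,dt\Big\}^{1/2}\le Cr_n(1+|s|)^{-3/2}.$$

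Hence the integral is $O_p(r_n)$. Since $\lambda_n=o_p(1)$ and $\phi_n(0)=\phi+o_p(1)$, the claim follows. ∎

### A.2 Proof of Theorem 1: Consistency, Bias and Asymptotic Normality

*The exact system.* Let $\widehat{\boldsymbol\beta}=(\widehat\alpha_0,h\widehat\alpha_1)^\top$, and let $\boldsymbol\gamma$ be any nonrandom sequence tending to $(\theta(z),0)^\top$. Define the fitted weight, the secant slope and the approximation error by

$$\begin{aligned}w_n(t)&=w\{\boldsymbol G(t)^\top\widehat{\boldsymbol\beta},\widehat{\boldsymbol\zeta}\},\\ m_n(t)&=\int_0^1\mu^{(1)}\big[\boldsymbol G(t)^\top\{\boldsymbol\gamma+s(\widehat{\boldsymbol\beta}-\boldsymbol\gamma)\}\big]\,ds,\\ d_{\boldsymbol\gamma}(t)&=\mu\{\theta(z+ht)\}-\mu\{\boldsymbol G(t)^\top\boldsymbol\gamma\}.\end{aligned}$$

After rescaling its rows, (3) reads $\langle w_n\boldsymbol G\{\widehat Y-\mu(\boldsymbol G^\top\widehat{\boldsymbol\beta})\}\rangle=0$. Since $\mu(\boldsymbol G^\top\widehat{\boldsymbol\beta})=\mu(\boldsymbol G^\top\boldsymbol\gamma)+m_n\boldsymbol G^\top(\widehat{\boldsymbol\beta}-\boldsymbol\gamma)$, this is exactly

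$$\langle w_nm_n\boldsymbol G\boldsymbol G^\top\rangle(\widehat{\boldsymbol\beta}-\boldsymbol\gamma)=\langle w_n\boldsymbol G\varepsilon\rangle+\langle w_n\boldsymbol Gd_{\boldsymbol\gamma}\rangle+\langle w_n\boldsymbol G(\widehat Y-\widetilde Y)\rangle.\tag{A.2}$$

By II) and iii), $w_n$ is flat with level $w_0=w(a,\widetilde{\boldsymbol\zeta})\ne0$, and its Lipschitz constant is at most $C|h\widehat\alpha_1|=o_p(1)$. Likewise $m_n$ is flat with level $m_0=\int_0^1\mu^{(1)}[\theta(z)+s\{a-\theta(z)\}]\,ds$, which is nonzero because $\mu^{(1)}$ has constant sign. By v) and (A.1), the last term of (A.2) has norm at most

$$O_p(n^{-1/2})\langle(1+|T|)L\rangle=O_p(n^{-1/2})=o_p(r_n).$$

Lemma 1 applies by (4). As $c_0=1$ and $c_1=0$, it turns (A.2) into

$$\{\boldsymbol A+o_p(1)\}(\widehat{\boldsymbol\beta}-\boldsymbol\gamma)=w_0\langle\boldsymbol G\varepsilon\rangle+\langle w_n\boldsymbol Gd_{\boldsymbol\gamma}\rangle+o_p(r_n),\tag{A.3}$$

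where $\boldsymbol A=w_0m_0f_Z(z)\,\mathrm{diag}(1,c_2)$ is nonsingular.

*Consistency and bias.* Take $\boldsymbol\gamma$ to be the tangent line $\boldsymbol\gamma_0=(\theta(z),h\theta'(z))^\top$. By ii), the quotient $\{\theta(z+x)-\theta(z)-x\theta'(z)\}/x^2$ is bounded and tends to $\theta''(z)/2$ as $x\to0$. The mean value theorem for $\mu$ then gives $d_{\boldsymbol\gamma_0}(t)=h^2t^2q_n(t)$, where $q_n$ is flat with level $q_0=\mu^{(1)}\{\theta(z)\}\theta''(z)/2$. By Lemma 1(a),

$$\langle w_n\boldsymbol Gd_{\boldsymbol\gamma_0}\rangle=h^2w_0q_0f_Z(z)(c_2,c_3)^\top+o_p(h^2).$$

Thus (A.3) gives $\widehat{\boldsymbol\beta}-\boldsymbol\gamma_0=O_p(r_n+h^2)$. In particular $a=\theta(z)$, and so $m_0=\mu^{(1)}\{\theta(z)\}$. The first row of (A.3) now reads

$$\widehat\alpha_0-\theta(z)=\tfrac12h^2\theta''(z)c_2+\frac{\langle\varepsilon\rangle}{m_0f_Z(z)}+o_p(h^2)+o_p(r_n).\tag{A.4}$$

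*Normality.* The variable $\langle\varepsilon\rangle/r_n$ is the sum of the independent centered variables $r_nK(T_i)\varepsilon_i$. By (A.1), its variance tends to $\sigma^2(z)f_Z(z)\int K^2$. For each $\kappa>0$, its Lindeberg sum is at most

$$C\sup_xE\big[\varepsilon^2I\{|\varepsilon|>\kappa/(r_n\sup K)\}\mid Z=x\big],$$

which tends to zero by iv). The Lindeberg–Feller theorem and (A.4) give (5) with variance $b_K(z)\sigma^2(z)$, which is (6). If $nh^5$ is bounded, then $h^2=O(r_n)$, and part (a) follows. ∎

### A.3 Proof of Theorem 1(b): A Nonrandom Remainder

We use (A.3) again, now with $\boldsymbol\gamma$ a root of the population equations. The root is supplied by Brouwer's theorem that a continuous map of a closed disc into itself has a fixed point. Aitchison and Silvey (1958) used this device for likelihood equations.

Let $B$ be the closed unit disc centered at $\boldsymbol b^*=\tfrac12\theta''(z)(c_2,c_3/c_2)^\top$. For $\boldsymbol b\in B$, put

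$$\boldsymbol\gamma=\boldsymbol\gamma_0+h^2\boldsymbol b,\qquad\boldsymbol X_{\boldsymbol b}=w(\boldsymbol G^\top\boldsymbol\gamma,\boldsymbol\zeta_n)\,\boldsymbol G\,d_{\boldsymbol\gamma},$$

and note that $\boldsymbol\zeta_n\to\widetilde{\boldsymbol\zeta}$. By the mean value theorem, as above, $|h^{-2}d_{\boldsymbol\gamma}(t)|\le C(1+t^2)$, and for each $t$,

$$h^{-2}d_{\boldsymbol\gamma}(t)\to m_0\{\tfrac12\theta''(z)t^2-\boldsymbol G(t)^\top\boldsymbol b\}\quad\text{uniformly on }B.$$

By (A.1) and dominated convergence, $h^{-2}E\langle\boldsymbol X_{\boldsymbol b}\rangle\to\boldsymbol A(\boldsymbol b^*-\boldsymbol b)$ uniformly on $B$. The continuous map $\boldsymbol b\mapsto\boldsymbol b+h^{-2}\boldsymbol A^{-1}E\langle\boldsymbol X_{\boldsymbol b}\rangle$ therefore tends uniformly to the constant $\boldsymbol b^*$. For large $n$ it maps $B$ into itself and has a fixed point $\boldsymbol b_n$. This point satisfies $E\langle\boldsymbol X_{\boldsymbol b_n}\rangle=0$ and $\boldsymbol b_n\to\boldsymbol b^*$.

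Take $\boldsymbol\gamma=\boldsymbol\gamma_0+h^2\boldsymbol b_n$. Since $\theta$ and $\mu$ are Lipschitz, $|d_{\boldsymbol\gamma}(t)|\le Ch(1+|t|)$. Hence (A.1) gives $\langle\boldsymbol X_{\boldsymbol b_n}\rangle=O_p(hr_n)$. Since $w$ is Lipschitz,

$$\begin{aligned}\|\langle w_n\boldsymbol Gd_{\boldsymbol\gamma}\rangle-\langle\boldsymbol X_{\boldsymbol b_n}\rangle\|&\le Ch\big(\|\widehat{\boldsymbol\beta}-\boldsymbol\gamma\|+\|\widehat{\boldsymbol\zeta}-\boldsymbol\zeta_n\|\big)\langle(1+|T|)^3\rangle\\&=o_p(1)\|\widehat{\boldsymbol\beta}-\boldsymbol\gamma\|+o_p(r_n).\end{aligned}$$

So (A.3) gives $\widehat{\boldsymbol\beta}-\boldsymbol\gamma=O_p(r_n)$, and its first row becomes

$$\widehat\alpha_0-\theta(z)=h^2b_{n,0}+\frac{\langle\varepsilon\rangle}{m_0f_Z(z)}+o_p(r_n).$$

Here $b_{n,0}$, the first coordinate of $\boldsymbol b_n$, is nonrandom and tends to $\tfrac12\theta''(z)c_2$. Thus (5) holds with $\rho_n=h^2\{\tfrac12\theta''(z)c_2-b_{n,0}\}$. ∎

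### A.4 Proof of Theorem 2: The IPW Estimator

Put $D=R/\pi_0$, so that $0\le D\le1/c$ and $E(D\mid Y,Z)=1$. Then $\varepsilon=D[Y-\mu\{\theta(Z)\}]$ has conditional mean zero given $Z$. Since $|\mu(\boldsymbol G^\top\widehat{\boldsymbol\beta})|\le C(1+|T|)$, replacing $R/\widehat\pi$ by $D$ changes the rescaled IPW equations by at most $O_p(n^{-1/2})\langle(1+|T|)^2L\rangle=o_p(r_n)$. In place of (A.2) we therefore have

$$\langle Dw_nm_n\boldsymbol G\boldsymbol G^\top\rangle(\widehat{\boldsymbol\beta}-\boldsymbol\gamma)=\langle w_n\boldsymbol G\varepsilon\rangle+\langle Dw_n\boldsymbol Gd_{\boldsymbol\gamma}\rangle+o_p(r_n).$$

Multiplying a nonrandom function of $T$ by $D$ leaves its mean in (A.1) unchanged and multiplies its variance bound by at most $c^{-2}$. Hence Lemma 1(a) holds with the factor $D$ inserted, and the arguments of A.2 and A.3 apply with $D\boldsymbol X_{\boldsymbol b}$ in place of $\boldsymbol X_{\boldsymbol b}$. ∎
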